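# CLIPPED CURVATURE DETERMINES THE COST OF COMPRESSION IN MODEL-AGNOSTIC PROJECTION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning is often limited by the size of its messages. Model-Agnostic Projection Optimization (MAPO) trains $d$ parameters with $k$ numbers per message, but its guarantee requires $O(n\beta\Delta\Sigma^2\varepsilon^{-4})$ rounds. Here $n=\lceil d/k\rceil$, $\beta$ is the smoothness constant, $\Delta$ is the initial gap, and $\Sigma^2$ is the gradient variance. We show that one change of learning rate replaces $n\beta$ by a *clipped curvature* $\kappa$, in which every curvature eigenvalue $\beta_i$ is capped at the level $\rho$ of the negative curvature. After one seeded change of basis, $\kappa=\tilde O(\rho+\frac1k\sum_i\min\{\beta_i,\rho\})$. This improves on both trace-based and weak-convexity bounds by an unbounded factor, and the rate extends to any number of local steps. A lower bound shows that $\kappa$ is optimal up to $\log n$ for one-step MAPO under arbitrary learning-rate schedules. We also prove that long local training removes the largest eigenvalues from the deterministic term, up to an explicit heterogeneity floor.

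## 1 INTRODUCTION

In Federated Learning (FL), clients train a common model by repeatedly sending updates to a server (McMahan et al., 2017). MAPO (Anonymous, 2026) shortens these messages. It cuts the model into $k$ segments of length $n$, draws one Gaussian vector of length $n$ from a shared seed, and trains one multiple of this vector per segment. For one local step and a tuned learning rate, Theorem 4.5 of that paper gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W^t)\|^2\lesssim\sqrt{\frac{n\beta\Delta\Sigma^2}{T}}+\frac{n\beta\Delta}{T}.\tag{1}$$

Its authors leave several local steps open, and they note that (1) does not establish a communication advantage.

**Challenges.** Four obstacles stand in the way of a better bound.

(i) In (1), messages are $n$ times shorter but there are $n$ times more rounds, so nothing is saved.

(ii) For dense sketches, $n\beta$ can be replaced by $\beta+\operatorname{tr}(H)/k$, where $H$ bounds the Hessian. MAPO has far less randomness, because all segments share one vector. Moreover, both terms can be dominated by a few outlying eigenvalues, which are common in neural networks (Ghorbani et al., 2019).

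(iii) If the Hessian is at least $-\rho I$, then $\beta$ can be replaced by $\rho$. Used as a black box, this gives $n\rho$ and keeps the whole compression factor.

(iv) After the first local step, the gradients depend on the random vector, so their projections are no longer unbiased.

This leads to our question: *which part of the curvature does MAPO actually pay for?*

**Key Ideas.**

(i) The curvature felt by the shared vector is a $k\times k$ partial trace.

(ii) We measure progress on the Moreau envelope. Its curvature is that of the loss with the large eigenvalues clipped, so the partial trace is taken after clipping. A second phase with a smaller step then makes the ordinary gradient small.

(iii) During local training, the gradient is a fixed vector plus a correction concentrated on the stiff directions. If the random subspace covers those directions, then projected and full gradients stay comparable throughout the round.

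**Summary of Contributions.**

- We replace $n\beta$ by $\kappa$ in the leading term of (1), with any number of local steps and with unchanged messages (Theorem 4.5).
- We prove a lower bound that matches this term up to a logarithm. It also shows that no learning-rate schedule improves (1) when only $\beta$ is known (Theorem 4.6).
- We show that long local training gives a round bound free of the top $k/\operatorname{polylog}$ eigenvalues (Theorem 4.7).

## 2 BACKGROUND AND RELATED WORK

We first review analyses of compressed gradients, and then analyses of optimization inside a subspace.

### 2.1 Trace Bounds vs. Weak Convexity

The subspace methods FedSLoP (He et al., 2026) and SSF (Zhu et al., 2026) allow local steps, with guarantees based on the scalar $\beta$. SCAFCOM (Huang et al., 2024) moves compression into lower-order terms, but each client stores additional $d$-dimensional vectors.

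Two lines of work are closest to Theorem 4.5. CORE (Yue et al., 2023) bounds the error of a dense Gaussian sketch in the Hessian norm, which yields trace-dependent rates. Li et al. (2024) obtain effective-rank rates in zeroth-order FL. Separately, Davis & Drusvyatskiy (2019) use the Moreau envelope as a potential for weakly convex SGD, and Allen-Zhu (2018) obtains the coefficient $\rho$ for the ordinary gradient without compression.

We borrow the Hessian-norm viewpoint, the Moreau potential, and Allen-Zhu's device of following one SGD run by another. Our contribution is to show that clipping also reduces the *compression* factor, and to determine by how much. Table 1 compares the results.

Table 1: Coefficient of $\Delta\Sigma^2\varepsilon^{-4}$ in the number of rounds, for minibatch noise. Rows marked † are standard consequences of the cited technique.

| Analysis | Message size | Extra client state | Coefficient |
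|---|---|---|---|
| MAPO (Anonymous, 2026) | $k$ | none | $n\beta$ |
| SCAFCOM (Huang et al., 2024) | $k$ | $O(d)$ | $\beta$ |
| Dense sketch† (Yue et al., 2023) | $k$ | none | $\beta+\operatorname{tr}(H)/k$ |
| Weak convexity (Allen-Zhu, 2018) | $d$ | none | $\rho$ |
| The same, with compression† | $k$ | none | $n\rho$ |
| **Theorem 4.5, seeded layout** | $k$ | none | $\tilde O(\rho+\frac1k\sum_i\min\{\beta_i,\rho\})$ |

**Lower bounds.** Theorem 4.6 uses the zero-chain idea of Carmon et al. (2020) and the random masking of Arjevani et al. (2023). Lower bounds with a compression or dimension factor appear in Huang et al. (2022) and, for zeroth-order methods, in Xia & Yuan (2026). Ours depends on the spectrum.

### 2.2 One Projected Step vs. Subspace Training

Cartis et al. (2022) prove global nonconvex rates for random subspace methods under scalar smoothness. Dereziński & Rebrova (2024) show that exact subspace solves for linear systems depend on the tail of the spectrum, and they extend this to convex Newton methods. Without compression, weak convexity is known to help Local SGD (Luo et al., 2025) and FedProx (Yuan & Li, 2022).

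Theorem 4.7 obtains tail dependence for nonconvex, heterogeneous losses, with finitely many stochastic steps and MAPO's shared vector. Its covering condition is a ridge-type embedding (Alaoui & Mahoney, 2015). The sign-and-transform step of our layout is due to Ailon & Chazelle (2009).

## 3 CLIPPED CURVATURE

This section defines the quantity that replaces $n\beta$ and bounds it by the spectrum. The proofs are in Appendix B.

We treat padded coordinates as variables that the losses ignore, so $d=kn$. For $a\in\mathbb R^n$, let
$$J_a=I_k\otimes a\in\mathbb R^{d\times k},\qquad Q_a=J_aJ_a^\top .$$
Then $J_ab$ is the MAPO update with reconstruction vector $a$ and projection vector $b$. We write $\|x\|_K^2=x^\top Kx$, and $\lesssim$ hides absolute constants.

For matrices $0\preceq N\preceq H$, a differentiable function $f$ is *$(N,H)$-curved* if, for all $x,y$,
$$-\tfrac12\|y-x\|_N^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|_H^2 .$$
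Every $\beta$-smooth function is $(\beta I,\beta I)$-curved. Let $\beta=\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $H\ne0$, and let $\rho=\|N\|$.

**Definition 3.1.** *Split $K\succeq0$ into $n\times n$ blocks $K_{ii'}$. Let $s(K)$ be the operator norm of its partial trace $(\operatorname{tr}K_{ii'})_{i,i'\le k}$, and let $\tau(K)=\|K\|+2s(K)$. For $\alpha>0$, set $H_\alpha=\alpha H(H+\alpha I)^{-1}$. The **full curvature** and the **clipped curvature** are*
$$\tau=\tau(H),\qquad\kappa_\alpha=\tau(H_\alpha).$$

The eigenvalues of $H_\alpha$ are at most $\min\{\beta_i,\alpha\}$. Since $\tau(\cdot)$ is monotone,
$$\kappa_\alpha\le\min\{\tau,(2n+1)\alpha\},\qquad\tau\le(2n+1)\beta .$$

**Lemma 3.2.** *Let $a\sim\mathcal N(0,I_n)$ and $K\succeq0$.*

*(a) $\mathbb EQ_a=I$ and $\mathbb E\|J_a^\top x\|^4\le3\|x\|^4$.*

*(b) $\mathbb E\|(Q_a-I)x\|_K^2\le2s(K)\|x\|^2$, and hence $\mathbb E\|Q_ax\|_K^2\le\tau(K)\|x\|^2$.*

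*(c) $\Pr(\|J_a^\top KJ_a\|\ge z)\le2d\,e^{-z/(2\tau(K))}$ for $z>0$.*

The value $s(K)$ depends on how curvature is spread over the segments. It can be evened out once, before training. The **seeded layout** is the orthogonal matrix $U=OFD$, with independent factors as follows:

- $D$ is diagonal with independent random signs.
- $F$ is a fixed orthogonal matrix with $F_{pq}^2\le2/d$, such as the discrete cosine transform.
- $O$ is block diagonal with $k$ independent, uniformly random signed permutations $O_i$ of size $n$.

Using the update $U^\top J_ab$ costs $O(d\log d)$ operations and one extra seed. It is ordinary MAPO on $\mathcal L(U^\top\cdot)$, whose curvature matrices are $UNU^\top$ and $UHU^\top$. Gradient norms and variances are unchanged.

**Proposition 3.3 (Seeded Layout).** *For fixed $K\succeq0$ and $\Lambda\ge1$, with probability at least $1-3d^2e^{-\Lambda}$,*
$$s(UKU^\top)\le2\|K\|/n+4\Lambda^2\operatorname{tr}(K)/k .$$

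With this layout and $\Lambda$ of order $\log d$, we therefore have, with high probability,
$$\tau\lesssim\beta+\frac{\Lambda^2}{k}\sum_i\beta_i,\qquad\kappa_\alpha\lesssim\alpha+\frac{\Lambda^2}{k}\sum_i\min\{\beta_i,\alpha\}.\tag{2}$$

Long local training needs one more property.

**Definition 3.4.** *For $\lambda>0$, let $\Pi=H(H+\lambda I)^{-1}$. We call $\lambda$ a **$\vartheta$-covering scale** if $s(\Pi)\le1/40$ and, with probability at least $1-\vartheta$ over $a$,*
$$\Pi-\tfrac14I\preceq\Pi^{1/2}Q_a\Pi^{1/2}\preceq4I.\tag{3}$$

**Proposition 3.5 (Covering).** *There is an absolute constant $C_0$ with the following property. Let $\vartheta,\delta\in(0,1)$ and $\Lambda=\log(20d^2/(\vartheta\delta))$. If $n\ge C_0\Lambda^2$ and $k\ge C_0\Lambda^3\operatorname{tr}\Pi$, then $\lambda$ is a $\vartheta$-covering scale for $UHU^\top$ with probability at least $1-\delta$ over $U$.*

### 3.1 Application to Communication-Efficient FL

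**Round structure.** We keep MAPO's round, with uniform aggregation weights. The variance of $a$ is absorbed into the local step $\gamma$, and $\Gamma=\gamma E$ denotes the total step of a round.

> **Algorithm 1** MAPO with two learning rates
>
> **Round$(W,\Gamma)$:**
> 1. Draw a client set $S$ and a fresh $a\sim\mathcal N(0,I_n)$.
> 2. Each $j\in S$ sets $b_0^j=0$. For $e=0,\dots,E-1$, it computes $y_e^j=W+J_ab_e^j$ and $b_{e+1}^j=b_e^j-\gamma J_a^\top\tilde g_e^j(y_e^j)$, where $\gamma=\Gamma/E$ and $\tilde g_e^j$ is a stochastic gradient.
> 3. Return $W^+=W+J_a\bar b$, where $\bar b=\frac1m\sum_{j\in S}b_E^j$.
>
> **Schedule:** Draw $t_1,t_2$ independently and uniformly from $\{0,\dots,T-1\}$. Starting at $W^0$, run $t_1$ rounds with $\Gamma$ and then $t_2$ rounds with $\Gamma'$. Return the resulting model $\widehat W$.

## 4 CONVERGENCE ANALYSIS

Let $\mathcal L=\frac1M\sum_j\mathcal L^j$. The upper bounds below hold for every fixed layout, including MAPO's original one. The proofs are in Appendix C.

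**Assumption 4.1.** *Each $\mathcal L^j$ is $(N,H)$-curved, and $\mathcal L(W^0)-\inf\mathcal L\le\Delta$.*

**Assumption 4.2.** *Stochastic gradients are unbiased, have variance at most $\sigma_l^2$, and use independent samples. If $E>1$, each is the gradient of an $(N,H)$-curved minibatch loss with mean $\mathcal L^j$.*

**Assumption 4.3.** *For all $W$, $\frac1M\sum_j\|\nabla\mathcal L^j(W)-\nabla\mathcal L(W)\|^2\le\sigma_g^2$.*

**Assumption 4.4.** *Each round samples $m$ clients uniformly without replacement. Client sets, minibatches and reconstruction vectors are mutually independent. We write $\sigma_{\rm het}^2=\frac{M-m}{m(M-1)}\sigma_g^2$.*

For $E=1$ and $N=H=\beta I$, these are the assumptions behind (1). Define
$$\Sigma^2=\frac{\sigma_l^2}{mE}+\sigma_{\rm het}^2,\qquad\zeta^2=\sigma_g^2+\frac{\sigma_l^2}{E},\qquad\omega=\begin{cases}0,&E=1,\\4\min\{n\beta,\ \tau\log_2(1+2d)\},&E>1.\end{cases}$$

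**Theorem 4.5.** *There is an absolute $c>0$ such that the following holds under Assumptions 4.1 to 4.4, for all $k,E,T\ge1$. If*
$$\alpha\ge\max\Big\{2\rho,\frac{\tau+\omega}{T}\Big\},\qquad0<\Gamma\le\frac{c}{\tau+\omega},\qquad\Gamma'=\frac{c}{\alpha T},$$
*then Algorithm 1 uses fewer than $2T$ rounds and satisfies*
$$\mathbb E\|\nabla\mathcal L(\widehat W)\|^2\lesssim\frac{\Delta}{\Gamma T}+\Gamma\kappa_\alpha\Sigma^2+(\Gamma\omega\zeta)^2+\frac{\tau\Sigma^2}{\alpha T}+\Big(\frac{\omega\zeta}{\alpha T}\Big)^2.\tag{4}$$
*With the single step $\Gamma$ throughout, the iterates satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W^t)\|^2\lesssim\frac{\Delta}{\Gamma T}+\Gamma\tau\Sigma^2+(\Gamma\omega\zeta)^2.\tag{5}$$

Bound (5) contains (1), because $\tau\le(2n+1)\beta$. For the improved rate, let $\rho>0$, $T\ge(\tau+\omega)/(2\rho)$ and $\kappa=\kappa_{2\rho}$. Take $\Gamma$ to be the smallest of $c/(\tau+\omega)$, $(\Delta/(\kappa\Sigma^2T))^{1/2}$ and $(\Delta/(\omega^2\zeta^2T))^{1/3}$. For $E=1$, this gives

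$$\boxed{\ \mathbb E\|\nabla\mathcal L(\widehat W)\|^2\lesssim\sqrt{\frac{\kappa\,\Delta\Sigma^2}{T}}+\frac{\tau\,(\Delta+\Sigma^2/\rho)}{T}.\ }\tag{6}$$

For $E>1$, the additional terms are $(\omega\zeta\Delta/T)^{2/3}+\omega\Delta/T+(\omega\zeta/(\rho T))^2$. They are of lower order, and the minibatch variance in the leading term is divided by $mE$.

We next show that $\kappa$ is the right coefficient. Consider methods that draw a fresh $a^t$ and observe one stochastic gradient from each of $m$ clients per round. Call such a method **segment-respecting** if every queried or returned point $W$ has the following property: segment $i$ of $W-W^0$ is a linear combination of the vectors $a^t$ from earlier rounds in which some observed gradient was nonzero on segment $i$. This class includes one-step MAPO with any learning rates (even adaptive ones), any aggregation weights, server momentum, and iterate averaging.

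**Theorem 4.6.** *Let $H=I_k\otimes H_0$, where $H_0\succeq0$ has eigenvalues $\beta^0_1\ge\dots\ge\beta^0_n$. For $\rho>0$, let $\kappa_*=\max_r r\min\{\beta_r^0,\rho\}$. Then*
$$\kappa_{2\rho}\le6(1+\ln n)\,\kappa_* .$$
*Moreover, there is an absolute $c>0$ such that the following holds whenever $\rho\Delta/k\le\varepsilon^2\le c\kappa_*\Delta/n$. Some instance satisfies Assumptions 4.1 to 4.4 with $E=1$, $\sigma_g=0$ and $\|N\|\le\rho$, and on it every segment-respecting method needs*
$$T\ge c\,\kappa_*\Delta\,(\varepsilon^{-2}+\Sigma^2\varepsilon^{-4})$$
*rounds to reach $\mathbb E\|\nabla\mathcal L(\widehat W)\|^2\le\varepsilon^2$.*

For $H_0=\beta I$ and $\rho=\beta$, we have $\kappa_*=n\beta$, which matches both terms of (1). Any improvement for this class must therefore use more than the scalar $\beta$.

The largest eigenvalues still appear in the $1/T$ term of (6). Long local training removes them from the round count. Define
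$$\bar\sigma_g^2=\frac1M\sum_j\sup_W\|\nabla\mathcal L^j(W)-\nabla\mathcal L(W)\|^2\le M\sigma_g^2 .$$
For $\alpha>\rho$, let $p(W)$ minimize $\mathcal L(y)+\frac\alpha2\|y-W\|^2$, and let $h(W)=\alpha(W-p(W))=\nabla\mathcal L(p(W))$. A small $h(W)$ means that $W$ is close to a nearly stationary point.

**Theorem 4.7.** *Let Assumptions 4.1 to 4.4 hold, with $\alpha>0$, $2\rho\le\alpha\le2\beta$ and $0<\vartheta\le1/144$. Put $\bar\tau=4\tau\log(2d/\vartheta)$ and $\bar\kappa=4\kappa_\alpha\log(2d/\vartheta)$. Let $\lambda\ge\bar\kappa$ be a $\vartheta$-covering scale. Run $T$ rounds with $E\ge\max\{2,\bar\tau/\lambda\}$ and $\Gamma=c/\lambda$, for a small absolute $c$, and set*
$$\mathcal V=\bar\sigma_g^2+(1+\bar\tau/\lambda)\,\sigma_l^2/E .$$
*There is an event $\mathcal G$, determined by the reconstruction vectors and of probability at least $1-3\vartheta T$, such that*
$$\mathbb E\Big[\frac1{TmE}\sum_{t<T}\sum_{j\in S_t}\sum_{e<E}\|\nabla\mathcal L(y_e^{t,j})\|^2\,\Big|\,\mathcal G\Big]\lesssim\frac{\lambda\Delta}{T}+\mathcal V,\tag{7}$$
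$$\mathbb E\Big[\frac1T\sum_{t<T}\|h(W^t)\|^2\,\Big|\,\mathcal G\Big]\lesssim\frac{\lambda\Delta}{T}+\Big(\frac{\bar\kappa}{\lambda}+s(\Pi)+\vartheta\Big)\mathcal V.\tag{8}$$

## 5 RESULTS AND DISCUSSION

**When compression is free.** By (2), $\kappa\lesssim\rho$ once $k\ge\Lambda^2\sum_i\min\{\beta_i/\rho,1\}$. MAPO then has the same leading term as uncompressed weakly convex SGD, with $n$ times shorter messages. For a given spectrum, $d$ enters (2) and (6) only through logarithms.

**A separation.** Let $\beta_i=\beta/i^2$, $N=H/k$ and $k\ge\Lambda^4$. Then $\rho=\beta/k$ and $\sum_i\min\{\beta_i,2\rho\}\lesssim\beta/\sqrt k$, so $\kappa\lesssim\beta/k$. The leading round complexity improves by a factor of order $d$ over (1). It improves by a factor of order $k$ over the trace bound and SCAFCOM, and of order $n$ over the black-box weak-convexity bound.

**What local training adds.** Use the seeded layout, $\alpha=2\rho>0$ and $\vartheta\le\min\{1/n,1/144\}$, with $\Lambda$ as in Proposition 3.5. Suppose $n\ge C_0\Lambda^2$, fix $r\le k/(2C_0\Lambda^3)$, and set
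$$\rho_r=\rho+\frac1k\sum_{i>r}\beta_i .$$
We have $\operatorname{tr}\Pi\le r+k\rho_r/\lambda$. By Propositions 3.3 and 3.5, any fixed $\lambda\ge C\Lambda^3\rho_r$ is admissible in Theorem 4.7 with high probability, and $s(\Pi)\lesssim1/n+\Lambda^2(r/k+\rho_r/\lambda)$. For $\sigma_l=0$, tuning $\lambda$ bounds (8) by
$$\tilde O\Big(\frac{\rho_r\Delta}{T}+\sqrt{\frac{\rho_r\Delta\bar\sigma_g^2}{T}}+\Big(\frac rk+\frac1n\Big)\bar\sigma_g^2\Big).$$
The top $r$ eigenvalues affect only the number of local steps. For identical clients, (7) gives $\tilde O(\rho_r\Delta/T)$ for the ordinary gradient. This can be far below the rate $\beta\Delta/T$ of uncompressed gradient descent.

**Limitations.** The matrices $N$ and $H$ must bound the curvature globally, and for $E>1$ they must also bound it for minibatch losses. The upper bounds do not cover data-size weights or AdamW. The lower bound concerns segment-respecting methods, one local step, repeated segment spectra and large $k$. Theorem 4.7 has a heterogeneity floor, and we do not claim that it is tight. We report no experiments.

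## 6 CONCLUSION

The leading cost of MAPO's compression is a partial trace of the curvature, clipped at the level of the nonconvexity. Two learning rates attain this cost, and in the setting of our lower bound no schedule improves it by more than a logarithm. Local training also removes the outlying eigenvalues from the deterministic term.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $k,\ n,\ d=kn$ | Number of segments, segment length, padded dimension |
| $M,\ m,\ E$ | Clients, sampled clients, local steps |
| $J=J_a,\ Q=Q_a$ | Reconstruction map and $JJ^\top$ |
| $H,\ N;\ \beta,\ \rho$ | Upper and lower curvature matrices; their norms |
| $s(K),\ \tau,\ \kappa_\alpha$ | Partial-trace norm, full curvature, clipped curvature |
| $\gamma,\ \Gamma=\gamma E$ | Local step and total step of a round |
| $C,\ c$ | Absolute constants; the small constant $c$ is chosen last |

## B PROOF OF LEMMA AND PROPOSITIONS

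We use two results of Tropp (2012). The first is his Theorem 1.5.

**(T1)** Let $B_i$ be fixed $d_1\times d_2$ matrices, and let $\xi_i$ be independent standard Gaussians or random signs. With $v=\max\{\|\sum B_iB_i^\top\|,\|\sum B_i^\top B_i\|\}$,
$$\Pr\Big(\Big\|\sum\xi_iB_i\Big\|^2\ge z\Big)\le(d_1+d_2)e^{-z/(2v)} .$$

The second is his Theorem 3.6. For independent symmetric matrices $X_i$ and $\theta>0$,
$$\Pr\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge z\Big)\le e^{-\theta z}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{\theta X_i}\Big).$$
Together with $\log(I+X)\preceq X$ and the monotonicity of the matrix logarithm, it has two consequences for independent $Y_i\succeq0$ of size $d_1$.

**(T2)** If $\|Y_i\|\le R$, then $\Pr(\|\sum Y_i\|>2\|\sum\mathbb EY_i\|+R\Lambda)\le d_1e^{-\Lambda}$. To see this, take $\theta=1/R$ and use $e^{Y/R}\preceq I+2Y/R$.

**(T3)** With $v=\|\sum\mathbb EY_i^2\|$, we have $\Pr(\lambda_{\max}(\sum(\mathbb EY_i-Y_i))\ge z)\le d_1e^{-z^2/(2v)}$. To see this, apply the theorem to the matrices $-Y_i$ and the constant matrix $\sum\mathbb EY_i$. Use $e^{-\theta Y}\preceq I-\theta Y+\theta^2Y^2/2$ with $\theta=z/v$.

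### B.1 Proof of Lemma 3.2

Let $X\in\mathbb R^{k\times n}$ have the segments of $x$ as rows, so that $J^\top x=Xa$.

(a) We have $\mathbb Eaa^\top=I$ and $\mathbb E\|Xa\|^4=\|X\|_F^4+2\|X^\top X\|_F^2\le3\|x\|^4$.

(b) Write $K=\sum_lv_lv_l^\top$ and reshape each $v_l$ into $V_l\in\mathbb R^{k\times n}$. The partial trace of $K$ is $\sum_lV_lV_l^\top$, and $v_l^\top Qx=a^\top V_l^\top Xa$. Since $\operatorname{Var}(a^\top Ba)\le2\|B\|_F^2$,
$$\mathbb E\|(Q-I)x\|_K^2\le2\sum_l\|V_l^\top X\|_F^2=2\operatorname{tr}\Big(X^\top\sum_lV_lV_l^\top X\Big)\le2s(K)\|x\|^2 .$$
Adding $\|x\|_K^2$ gives the second claim.

(c) We have $K^{1/2}J=\sum_la_lB_l$ with $B_l=K^{1/2}(I_k\otimes e_l)$. Here $\sum B_lB_l^\top=K$, and $\sum B_l^\top B_l$ is the partial trace of $K$. Now apply (T1). □

### B.2 Proof of Proposition 3.3

*Step 1 (flattening the diagonal).* Let $K'=FDKDF^\top$. Then $K'_{pp}=\|\sum_qD_{qq}F_{pq}K^{1/2}e_q\|^2$, and (T1) applies with $v\le2\operatorname{tr}(K)/d$. Outside an event of probability $2d^2e^{-\Lambda}$, every diagonal entry is at most $4\Lambda\operatorname{tr}(K)/d$.

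Let $C_i\in\mathbb R^{d\times n}$ be the $i$-th column block of $K'^{1/2}$. Then
$$\|C_i\|_F^2\le\mu:=4\Lambda\operatorname{tr}(K)/k,\qquad\sum_iC_iC_i^\top=K'.\tag{9}$$

*Step 2 (decorrelating the segments).* Fix such a $D$. The partial trace of $OK'O^\top$ is the Gram matrix of the independent vectors $w_i=\operatorname{vec}(C_iO_i^\top)\in\mathbb R^{dn}$. Its norm is therefore $\|\sum w_iw_i^\top\|$.

The rows $o_l$ of $O_i$ satisfy $\mathbb Eo_lo_{l'}^\top=\mathbf 1_{l=l'}I/n$. Hence $\sum\mathbb Ew_iw_i^\top=I_n\otimes K'/n$. Since $\|w_i\|^2\le\mu$, (T2) bounds the norm by $2\|K\|/n+\mu\Lambda$, except with probability $d^2e^{-\Lambda}$. □

### B.3 Proof of Proposition 3.5

Proposition 3.3 gives $s(U\Pi U^\top)\le1/40$, except with probability $\delta/2$.

Use the notation above with $K=\Pi$, so that $\mu\le4/(C_0\Lambda^2)$. Let $x_i=C_iO_i^\top a$ and $Y_i=x_ix_i^\top$. After conjugation by $O$, condition (3) reads
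$$K'-\tfrac14I\preceq\sum_iY_i\preceq4I.$$
We bound its failure probability jointly over $(U,a)$.

*Step 1 (typical values).* Condition (9) fails with probability at most $2d^2e^{-\Lambda}$.

The norms $\|a\|_2$ and $\|a\|_4$ are 1-Lipschitz functions of $a$, with $\sqrt{n-1}\le\mathbb E\|a\|_2\le\sqrt n$ and $\mathbb E\|a\|_4\le(3n)^{1/4}$. Since $n\ge C_0\Lambda^2$, Gaussian concentration gives
$$\tfrac78n\le\|a\|_2^2\le\tfrac98n,\qquad\|a\|_4^4\le16n,$$
except with probability $3e^{-\Lambda}$.

Applying (T1) conditionally on $U$ gives $\max_i\|x_i\|^2\le2\mu\Lambda$, except with probability $2d^2e^{-\Lambda}$.

*Step 2 (upper bound).* Fix typical $a$ and $D$. The $Y_i$ are then independent, with $\sum\mathbb EY_i=(\|a\|^2/n)K'$. Apply (T2) to $Y_i\mathbf 1\{\|x_i\|^2\le2\mu\Lambda\}$. Their sum has norm at most $9/4+2\mu\Lambda^2\le4$, except with probability $de^{-\Lambda}$.

*Step 3 (lower bound).* For fixed vectors $v_l$, random signs $\xi_l$ and a uniform permutation $\pi$,
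$$\mathbb E\Big\|\sum_l\xi_la_{\pi(l)}v_l\Big\|^4\le3\,\mathbb E\Big(\sum_la_{\pi(l)}^2\|v_l\|^2\Big)^2\le\frac{3\|a\|_4^4}{n}\Big(\sum_l\|v_l\|^2\Big)^2 .$$
Apply this to $x_i$ and to $\langle x_i,y\rangle$. Cauchy–Schwarz then gives $y^\top\mathbb E[Y_i^2]y\le48\mu\|C_i^\top y\|^2$, so $\|\sum\mathbb EY_i^2\|\le48\mu$. By (T3) with $z=1/8$,
$$\sum Y_i\succeq\tfrac78K'-\tfrac18I\succeq K'-\tfrac14I,$$
except with probability $de^{-\Lambda}$.

The total failure probability is at most $9d^2e^{-\Lambda}\le\vartheta\delta/2$. By Markov's inequality, the failure probability over $a$ exceeds $\vartheta$ for at most a $\delta/2$ fraction of layouts. □

## C CONVERGENCE ANALYSIS PROOF

### C.1 Setting and notation

Within a round, expectations are conditional on the starting model $W$, and $g=\nabla\mathcal L(W)$. We define local trajectories for all $M$ clients. Since $S$ is independent of these trajectories, averages over $S$ and over all clients have the same expectation.

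Let $\Phi(x)=\min_y\{\mathcal L(y)+\frac\alpha2\|y-x\|^2\}$ be the Moreau envelope, and let $\Psi=\mathcal L-\Phi$. Note that $\inf\mathcal L\le\Phi\le\mathcal L$.

**Lemma C.1 (Envelope).** *Let $\alpha>0$ and $\alpha\ge2\rho$, and write $p=p(x)$ and $h=h(x)$. Then:*

*(a) $\Phi(x+w)\le\Phi(x)+\langle h,w\rangle+\frac12\|w\|_{H_\alpha}^2$ for all $w$.*

*(b) $\langle h,\nabla\mathcal L(x)\rangle\ge\alpha\Psi(x)+\frac14\|h\|^2$ and $\|h\|^2\le4\alpha\Psi(x)$.*

*(c) $N\preceq2H_\alpha$.*

*Proof.* Diagonalizing $H$ shows that $\min_v\{\|v\|_H^2+\alpha\|w-v\|^2\}=\|w\|_{H_\alpha}^2$.

(a) Insert $y=p+v$ in the definition of $\Phi(x+w)$, and use $\nabla\mathcal L(p)=h=\alpha(x-p)$. This gives
$$\Phi(x+w)\le\Phi(x)+\langle h,w\rangle+\tfrac12\big(\|v\|_H^2+\alpha\|w-v\|^2\big).$$
Now minimize over $v$.

(b) The lower curvature bound gives
$$\langle\nabla\mathcal L(x),x-p\rangle\ge\mathcal L(x)-\mathcal L(p)-\tfrac\rho2\|x-p\|^2=\Psi(x)+\tfrac{\alpha-\rho}2\|x-p\|^2 .$$
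Multiplying by $\alpha$ proves the first claim. The function minimized by $p$ is $(\alpha-\rho)$-strongly convex, so $\Psi(x)\ge\frac\alpha4\|x-p\|^2$. This is the second claim.

(c) We have $\|w\|_N^2\le2\|v\|_N^2+2\|w-v\|_N^2\le2(\|v\|_H^2+\alpha\|w-v\|^2)$. Minimize over $v$. □

**Lemma C.2 (One round).** *Suppose that $f(y)\le f(W)+\langle v,y-W\rangle+\frac12\|y-W\|_K^2$ for all $y$, where $0\preceq K\preceq3H$. If $\Gamma\omega\le1/8$, then*
$$\mathbb Ef(W^+)\le f(W)-\Gamma\langle v,g\rangle+\tfrac\Gamma4\|v\|^2+\Gamma^2\tau(K)(\|g\|^2+\Sigma^2)+C\Gamma^3\omega^2(\|g\|^2+\zeta^2).$$

*Proof.* Evaluate the round's stochastic gradients at $W$, and set $x_e^j=\gamma\sum_{i<e}\tilde g_i^j(W)$. These vectors are independent of $a$, and
$$\frac1M\sum_j\mathbb E\|x_e^j\|^2\le\Gamma^2(\|g\|^2+\zeta^2).$$
The vector $\tilde g=\frac1{m\Gamma}\sum_{j\in S}x_E^j$ has mean $g$. Its minibatch error and its sampling error are uncorrelated, with variances at most $\sigma_l^2/(mE)$ and $\sigma_{\rm het}^2$. Write
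$$W^+-W=-\Gamma Q\tilde g+Jz,\qquad z=\frac1m\sum_{j\in S}(b_E^j+J^\top x_E^j).$$

Let $\ell_a=\|J^\top HJ\|$. If $E=1$, then $z=0$. If $E>1$, each minibatch loss is $\ell_a$-smooth as a function of $b$. Hence $\delta_e=\|b_e^j+J^\top x_e^j\|$ satisfies $\delta_{e+1}\le(1+\gamma\ell_a)\delta_e+\gamma\ell_a\|J^\top x_e^j\|$, which gives
$$\delta_E^2\le(\Gamma\ell_a)^2e^{2\Gamma\ell_a}\,\frac1E\sum_{e<E}\|J^\top x_e^j\|^2 .$$

In this case $\mathbb Ee^{\ell_a/\omega}\le2$. Indeed, integrating Lemma 3.2(c) gives $\mathbb Ee^{\ell_a/(4\tau)}\le1+2d$, and Jensen's inequality handles $\omega=4\tau\log_2(1+2d)$. For $\omega=4n\beta$, use $\ell_a\le\beta\|a\|^2$ and $\mathbb Ee^{\|a\|^2/(4n)}\le\sqrt2$.

Since $\Gamma\omega\le1/8$, we have $(1+\Gamma\ell_a)(\Gamma\ell_a)^2e^{2\Gamma\ell_a}\le C(\Gamma\omega)^2e^{\ell_a/(2\omega)}$. Cauchy–Schwarz over $a$ and Lemma 3.2(a) now give
$$\mathbb E\big[(1+\Gamma\ell_a)\|z\|^2\big]\le C\Gamma^4\omega^2(\|g\|^2+\zeta^2).\tag{10}$$

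Finally, the hypothesis on $f$ and Young's inequality give
$$f(W^+)\le f(W)-\Gamma\langle v,Q\tilde g\rangle+\tfrac\Gamma4\|J^\top v\|^2+\Gamma^2\|Q\tilde g\|_K^2+(\Gamma^{-1}+3\ell_a)\|z\|^2 .$$
Take expectations, and apply Lemma 3.2 and (10). □

### C.2 Proof of Theorem 4.5

Write $\operatorname{err}(\Gamma)=\Gamma\tau\Sigma^2+(\Gamma\omega\zeta)^2$. Let $W^t$ be the iterates with constant step $\Gamma$, and let $G=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W^t)\|^2$.

*Step 1 (descent of the loss).* Apply Lemma C.2 with $f=\mathcal L$, $v=g$ and $K=H$. For small $c$,
$$\mathbb E\mathcal L(W^+)\le\mathcal L(W)-\tfrac\Gamma2\|g\|^2+C\Gamma\operatorname{err}(\Gamma).$$
Telescoping gives $G\lesssim\Delta/(\Gamma T)+\operatorname{err}(\Gamma)$, which is (5).

*Step 2 (descent of the envelope).* Apply Lemma C.2 with $f=\Phi$, $v=h(W)$ and $K=H_\alpha$. By Lemma C.1(b), the two terms that contain $v$ sum to at most $-\Gamma\alpha\Psi(W)$. Telescoping gives
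$$\alpha\,\mathbb E\Psi(W^{t_1})\lesssim\frac\Delta{\Gamma T}+\Gamma\kappa_\alpha(G+\Sigma^2)+\Gamma^2\omega^2(G+\zeta^2).$$
Insert Step 1, and use $\Gamma\kappa_\alpha\le\Gamma\tau\le1$, $\Gamma\omega\le1$ and $\Sigma\le\zeta$. We obtain
$$\alpha\,\mathbb E\Psi(W^{t_1})\lesssim\frac\Delta{\Gamma T}+\Gamma\kappa_\alpha\Sigma^2+(\Gamma\omega\zeta)^2.\tag{11}$$

*Step 3 (a potential for the second phase).* Condition on $x=W^{t_1}$, and let $p=p(x)$ and $h=h(x)$. Define
$$f(y)=\mathcal L(y)-\mathcal L(p)-\langle h,y-p\rangle+\|y-p\|_N^2\ \ge\ \tfrac12\|y-p\|_N^2 .$$
Its upper curvature is $H+2N\preceq3H$. Its initial value satisfies
$$f(x)\le\Psi(x)+(\rho-\tfrac\alpha2)\|x-p\|^2\le\Psi(x).$$
At a point $W$, we have $\nabla f(W)=g+w$ with $w=2N(W-p)-h$. Hence
$$\|w\|^2\le8\rho\|W-p\|_N^2+2\|h\|^2\le8\alpha f(W)+2\|h\|^2 .$$
Also, $-\langle g+w,g\rangle+\frac14\|g+w\|^2\le-\frac12\|g\|^2+\frac12\|w\|^2$. Since $\Gamma'\le c/(\tau+\omega)$, Lemma C.2 yields
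$$\mathbb Ef(W^+)\le(1+4\alpha\Gamma')f(W)-\tfrac{\Gamma'}4\|g\|^2+\Gamma'\big(\|h\|^2+C\operatorname{err}(\Gamma')\big).$$

*Step 4 (telescoping).* We have $(1+4\alpha\Gamma')^T\le e^{4c}\le2$. Divide the inequality for the $t$-th round of the second phase by $(1+4\alpha\Gamma')^{t+1}$, sum over $t<T$, and use $f\ge0$. This gives
$$\mathbb E\big[\|\nabla\mathcal L(\widehat W)\|^2\,\big|\,x\big]\lesssim\frac{\Psi(x)}{\Gamma'T}+\|h\|^2+\operatorname{err}(\Gamma')\lesssim\alpha\Psi(x)+\operatorname{err}(\Gamma'),$$
where the last step uses Lemma C.1(b). Combining this with (11) proves (4). □

### C.3 Proof of Theorem 4.6

For $H=I_k\otimes H_0$, the partial trace of $H_{2\rho}$ is a multiple of $I_k$. Therefore
$$\kappa_{2\rho}\le3\sum_r\min\{\beta_r^0,2\rho\}\le6\sum_r\frac{\kappa_*}r\le6(1+\ln n)\kappa_* .$$
Fix $r$ attaining $\kappa_*$, and set $\bar\beta=\min\{\beta_r^0,\rho\}$. Note that $\bar\beta\ge\kappa_*/n$.

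*Step 1 (a chain of segments).* Fix a unit vector $u\in\mathbb R^r$ and three functions:

- $\psi\ge0$ has $\psi(0)=0$, and $\nabla\psi$ is the projection onto the centered ball of radius 2.
- $\theta(x)$ is a smooth nonincreasing function of $\|x-u\|$. It equals 1 up to distance $1/4$ and equals 0 from distance $1/2$ on.
- $\chi:\mathbb R\to[0,\infty)$ is smooth. Its derivative has compact support, lies in $[0,1]$, and equals 1 on $[-2,2]$.

For $x_1,\dots,x_\ell\in\mathbb R^r$, and with the convention $\theta(x_0)=1$, let
$$f(x)=\sum_{i=1}^{\ell}\big[\psi(x_i)-\theta(x_{i-1})\chi(\langle u,x_i\rangle)\big].$$
Each block occurs in at most two summands. So, for an absolute $C_1\ge1$, the function $f$ is $C_1$-smooth, $\|\nabla_if\|\le C_1$ for every $i$, and $f(0)-\inf f\le C_1\ell$.

*Step 2 (large gradients).* We claim that $\|\nabla f(x)\|\ge1/4$ unless $\theta(x_i)=1$ for all $i$. Take the first $i$ with $\theta(x_i)<1$, so that $\|x_i-u\|>1/4$. Then
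$$\nabla_if=\nabla\psi(x_i)-\chi'(\langle u,x_i\rangle)\,u-\chi(\langle u,x_{i+1}\rangle)\nabla\theta(x_i),$$
where the last term is absent if $i=\ell$.

Take the inner product with $x_i-u$. The last term contributes a nonnegative amount. If $\|x_i\|\le2$, the first two terms contribute $\|x_i-u\|^2$. Otherwise they contribute at least
$$2(\|x_i\|-1)-(\|x_i\|-1)\ge\|x_i-u\|/3 .$$
Dividing by $\|x_i-u\|$ proves the claim.

*Step 3 (scaling and noise).* Let $R=8C_1\varepsilon/\bar\beta$ and $\ell=\lfloor\bar\beta\Delta/(8C_1\varepsilon)^2\rfloor$. The conditions on $\varepsilon$ give $1\le\ell\le k$.

Let $x_i$ be the coordinates of segment $i$ of $(W-W^0)/R$ along the top $r$ eigenvectors of $H_0$. Give every client the loss $\mathcal L(W)=\bar\beta R^2f(x)/C_1$. Assumption 4.1 holds with $N=\bar\beta\,I_k\otimes P_r$, where $P_r$ projects onto those eigenvectors. By Step 2, $\|\nabla\mathcal L\|\ge2\varepsilon$ unless every $\theta(x_i)$ equals 1.

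The stochastic gradient multiplies the *last nonzero segment* of $\nabla\mathcal L$ by $\xi/\pi$, where
$$\xi\sim\operatorname{Bernoulli}(\pi),\qquad1/\pi=1+\sigma_l^2/(8C_1\varepsilon)^2 .$$
It is unbiased, and its variance is at most $(8C_1\varepsilon)^2(1/\pi-1)=\sigma_l^2$.

*Step 4 (slow progress).* Call a round successful if at least one of its $m$ Bernoulli variables equals 1. This has probability at most $\pi'=\min\{1,m\pi\}$, independently of $a^t$.

Take the top-$r$ coordinates of $a^t$ from the successful rounds, in order, and split these vectors into consecutive groups. Group $i$ ends as soon as the span $V_i$ of its vectors satisfies $\operatorname{dist}(u,V_i)\le1/2$.

While group $i$ is open, every admissible point has $x_i\in V_i$ and $x_{i'}=0$ for all $i'>i$. We prove this by induction on rounds. At such a point $\theta(x_i)=0$, so all gradient segments after $i$ vanish. Segment $i$ of the gradient is therefore either zero or the last nonzero segment. It is observed as zero unless the round is successful, and the segment-respecting property preserves the claim.

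*Step 5 (counting).* The squared projection of $u$ onto the span of $q\le r$ independent Gaussian vectors has mean $q/r$. A group ends only when this projection reaches $3/4$. By Markov's inequality, a given group has size at most $r/8$ with probability at most $1/6$.

Hence, with probability at least $2/3$, fewer than $\ell/2$ of the first $\ell$ groups are this small. Completing all $\ell$ groups then takes more than $\ell r/16$ successes. If $T\le\ell r/(96\pi')$, that many successes occur with probability at most $1/6$.

So the output has $\theta(x_\ell)=0$ with probability at least $1/2$, and $\mathbb E\|\nabla\mathcal L(\widehat W)\|^2\ge2\varepsilon^2$. Finally, $\ell r\gtrsim\kappa_*\Delta/\varepsilon^2$ and $1/\pi'\gtrsim1+\Sigma^2/\varepsilon^2$. □

### C.4 Proof of Theorem 4.7

Let $\mathcal A$ be the set of vectors $a$ that satisfy (3), $\|J^\top HJ\|\le\bar\tau$ and $\|J^\top H_\alpha J\|\le\bar\kappa/2$. By Lemma 3.2(c), $\Pr(a\notin\mathcal A)\le3\vartheta\le1/48$. By Lemma C.1(c), $\|J^\top NJ\|\le\bar\kappa\le\lambda$ on $\mathcal A$.

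Let $\mathcal G$ be the event that all $T$ vectors lie in $\mathcal A$. Conditional on $\mathcal G$, they remain independent of each other and of the other randomness. All expectations in this subsection are conditional on $\mathcal G$. This multiplies the mean of a nonnegative function of $a$ by at most $48/47$.

**Lemma C.3 (Gradient increments).** *Let $f$ be $(N,H)$-curved, and set*
$$\mathcal D_f(y)=f(W)-f(y)+\langle\nabla f(y),y-W\rangle+\|y-W\|_N^2 .$$
*Then $\nabla f(y)-\nabla f(W)=H^{1/2}q$ for some $q$ with $\|q\|^2\le6\mathcal D_f(y)$.*

*Proof.* The function $\varphi(x)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle+\frac12\|x-y\|_N^2$ is nonnegative and has upper curvature $2H$. So $0\le\varphi(W)+\langle\nabla\varphi(W),w\rangle+\|w\|_H^2$ for all $w$. Optimizing the scale of $w$ gives $|\langle\nabla\varphi(W),w\rangle|\le2\sqrt{\varphi(W)}\,\|w\|_H$.

We have $\nabla\varphi(W)=\nabla f(W)-\nabla f(y)+N(W-y)$ and $\mathcal D_f(y)=\varphi(W)+\frac12\|y-W\|_N^2$. Hence
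$$|\langle\nabla f(y)-\nabla f(W),w\rangle|\le\big(2\sqrt{\varphi(W)}+\|y-W\|_N\big)\|w\|_H\le\sqrt{6\mathcal D_f(y)}\,\|w\|_H .$$
This holds for all $w$, which is equivalent to the claim. □

**Lemma C.4 (Projecting a dependent vector).** *Let $u=u_0+H^{1/2}q$, where $u_0$ is independent of $a$ and $q$ may depend on $a$ arbitrarily. Put $X=\mathbb E\|u\|^2+\lambda\mathbb E\|q\|^2$, and suppose $X<\infty$. Then:*

*(a) $\mathbb E\|J^\top u\|^2\le8X$.*

*(b) $\mathbb E\|u\|^2\le2\mathbb E\|J^\top u\|^2+\lambda\mathbb E\|q\|^2$.*

*(c) $|\mathbb E\,h^\top(Q-I)u|^2\lesssim(s(\Pi)+\vartheta)\|h\|^2X$ for every fixed $h$.*

*Proof.* Define
$$u'=(I-\Pi)^{1/2}u-\sqrt\lambda\,\Pi^{1/2}q,\qquad z=\Pi^{1/2}u+\sqrt\lambda\,(I-\Pi)^{1/2}q .$$
Then $\|u'\|^2+\|z\|^2=\|u\|^2+\lambda\|q\|^2$. Since $(I-\Pi)^{1/2}H^{1/2}=\sqrt\lambda\,\Pi^{1/2}$, we have $u'=(I-\Pi)^{1/2}u_0$. So the vector $u_1=(I-\Pi)^{1/2}u'$ is independent of $a$, and
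$$u=u_1+\Pi^{1/2}z,\qquad\mathbb E\|u_1\|^2+\mathbb E\|z\|^2\le X .$$

(a) By (3), $\|J^\top u\|^2\le2\|J^\top u_1\|^2+8\|z\|^2$. Take expectations.

(b) By (3) and Young's inequality,
$$\|J^\top u\|^2-\|u\|^2\ge u_1^\top(Q-I)u_1-4\|(Q-I)u_1\|_\Pi^2-\tfrac12\|z\|^2 .$$
By Cauchy–Schwarz and Lemma 3.2(a), the excluded vectors $a\notin\mathcal A$ contribute at most $\sqrt{3/48}\,\|u_1\|^2$ to the Gaussian mean of $\|J^\top u_1\|^2$. So the first term has expectation at least $-\frac14\mathbb E\|u_1\|^2$.

By Lemma 3.2(b) and $s(\Pi)\le1/40$, the same lower bound holds for the second term. Thus $\mathbb E\|J^\top u\|^2\ge\mathbb E\|u\|^2-X/2$, which is (b).

(c) Under the unconditioned Gaussian law, $h^\top(Q-I)u_1$ has mean zero and variance at most $3\|h\|^2\|u_1\|^2$. Its mean conditional on $\mathcal A$ is therefore at most $C\sqrt\vartheta\,\|h\|\|u_1\|$ in absolute value. The remaining part is at most $\|(Q-I)h\|_\Pi\|z\|$. Apply Cauchy–Schwarz and Lemma 3.2(b). □

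*Proof of Theorem 4.7.* Fix a round. Let $\overline{\mathbb E}$ denote the expectation averaged over $j\in[M]$ and $e<E$, with $y=y_e^j$. Define
$$P=\overline{\mathbb E}\|J^\top\nabla\mathcal L(y)\|^2,\quad Z=\overline{\mathbb E}\|J^\top(\nabla\mathcal L^j-\nabla\mathcal L)(y)\|^2,\quad V=\overline{\mathbb E}\|J^\top(\tilde g_e^j-\nabla\mathcal L^j)(y)\|^2 .$$
Let $R=P+Z+V/E$. It is finite, because the local gradient maps are $\bar\tau$-Lipschitz on $\mathcal A$. Recall that $\lambda\Gamma=c\le1$.

*Step 1 (movement).* Split $b_e^j$ into its gradient part and its martingale part. For every $e\le E$, this gives
$$\frac1M\sum_j\mathbb E\|b_e^j\|^2\le4\Gamma^2(P+Z)+2\gamma\Gamma V\le4\Gamma^2R.\tag{12}$$

Let $f$ be $\mathcal L$ or $\mathcal L^j$. In both cases $\overline{\mathbb E}\|J^\top\nabla f(y)\|^2\le2R$. Sum the lower curvature bound along the local steps and apply Cauchy–Schwarz:
$$\overline{\mathbb E}[f(W)-f(y)]\le2\Gamma R+\tfrac12\lambda\gamma\Gamma(2R+V)\le4\Gamma R .$$
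By (12), the other two terms of $\overline{\mathbb E}\,\mathcal D_f(y)$ are at most $3\Gamma R$ and $4\lambda\Gamma^2R$. Hence
$$\lambda\,\overline{\mathbb E}\,\mathcal D_f(y)\le11cR.\tag{13}$$
The minibatch loss used at step $e$ is independent of $y_e^j$ and has mean $\mathcal L^j$. So (13) holds for it as well.

*Step 2 (projected and full quantities).* By Lemma C.3 and (13), each of the vectors
$$\nabla\mathcal L(y),\qquad\nabla\mathcal L^j(y),\qquad(\nabla\mathcal L^j-\nabla\mathcal L)(y),\qquad(\tilde g_e^j-\nabla\mathcal L^j)(y)$$
equals its value at $W$ plus $H^{1/2}q$, with $\lambda\overline{\mathbb E}\|q\|^2\le CcR$. The values at $W$ are independent of $a$. Lemma C.4(a) and (b) therefore give
$$Z\le C(\bar\sigma_g^2+cR),\qquad V\le C(\sigma_l^2+cR),\qquad\overline{\mathbb E}\|\nabla\mathcal L(y)\|^2\le CR.\tag{14}$$

*Step 3 (descent of the loss).* Apply the upper curvature bound for $\mathcal L$ at each local step. Use $\gamma\bar\tau\le1$ and the identity $-2\langle x,x'\rangle=\|x-x'\|^2-\|x\|^2-\|x'\|^2$. This gives
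$$\frac1M\sum_j\mathbb E\mathcal L(y_E^j)\le\mathcal L(W)-\tfrac\Gamma2(P-Z-\gamma\bar\tau V).$$
The function $\mathcal L+\frac12\|\cdot-W\|_N^2$ is convex. By Jensen's inequality and (12), averaging the local models adds at most $2\lambda\Gamma^2R$ to this bound. Therefore
$$R\le\frac2\Gamma\big(\mathcal L(W)-\mathbb E\mathcal L(W^+)\big)+2Z+(\gamma\bar\tau+1/E)V+4cR .$$
Here $\gamma\bar\tau+1/E\le(1+\bar\tau/\lambda)/E\le2$. Insert (14), and choose $c$ small enough to absorb the multiples of $R$. Telescoping over the rounds gives
$$\frac1T\sum_{t<T}\mathbb ER_t\lesssim\frac{\Delta}{\Gamma T}+\mathcal V.\tag{15}$$
Together with (14), this proves (7).

*Step 4 (descent of the envelope).* Write $p=p(W)$, $h=h(W)$, $u=\nabla\mathcal L^j(y)$ and $R'=R+\bar\sigma_g^2$. Lemma C.1(a) and (12) give
$$\mathbb E\Phi(W^+)\le\Phi(W)-\Gamma\,\overline{\mathbb E}[h^\top Qu]+2\bar\kappa\Gamma^2R.\tag{16}$$
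By (14), $\overline{\mathbb E}\|u\|^2\le CR'$. Lemma C.4(c) and Young's inequality then give
$$\overline{\mathbb E}[h^\top(Q-I)u]\ge-\tfrac1{16}\|h\|^2-C(s(\Pi)+\vartheta)R'.\tag{17}$$

Let $v=u-\nabla\mathcal L^j(p)$ and $b=b_e^j$. The vectors $\nabla\mathcal L^j(p)$ average to $h$, and $W-p=(y-p)-Jb$. Hence
$$\overline{\mathbb E}[h^\top u]=\|h\|^2+\alpha\overline{\mathbb E}\langle y-p,v\rangle-\alpha\overline{\mathbb E}\langle b,J^\top v\rangle .$$
For the middle term, the lower curvature bound gives
$$\langle y-p,v\rangle\ge-\|y-p\|_N^2\ge-\tfrac32\rho\|W-p\|^2-3\bar\kappa\|b\|^2,$$
and $\frac32\alpha\rho\|W-p\|^2\le\frac34\|h\|^2$. For the last term, $p$ does not depend on $a$, so $\overline{\mathbb E}\|J^\top v\|^2\le C(R'+\|h\|^2)$.

Since $\alpha\le2\beta$, we have $\alpha\le3\|H_\alpha\|\le\bar\kappa$, and so $\alpha\Gamma\le\bar\kappa\Gamma\le c$. Using (12), we conclude that for small $c$,
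$$\overline{\mathbb E}[h^\top u]\ge\tfrac14\|h\|^2-C\bar\kappa\Gamma(R'+\|h\|^2)\ge\tfrac18\|h\|^2-C\bar\kappa\Gamma R'.\tag{18}$$

Combining (16) to (18) gives
$$\tfrac1{16}\|h(W)\|^2\le\frac{\Phi(W)-\mathbb E\Phi(W^+)}\Gamma+C\Big(\frac{\bar\kappa}\lambda+s(\Pi)+\vartheta\Big)R' .$$
Average over the rounds and apply (15). The factor in parentheses is at most 2, so (8) follows. □
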